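# Metric Entropy Determines the Cost of User-level Privacy in Reinforcement Learning with Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning with Human Feedback (RLHF) relies on annotators who each label many comparisons, so its natural unit of privacy is the user. Existing theory for user-level private RLHF assumes a linear reward and a coverage condition, and its upper and lower bounds do not match. We treat general reward classes. Suppose that $n$ users label $m$ comparisons each, and that the class is convex with local metric entropy $h(\alpha)$ growing regularly at an exponent below 2. We show that the optimal $L_2$ error under $(\varepsilon,\delta)$ user-level privacy solves
$$h(\alpha)\asymp\min\{nm\alpha^2,\ \varepsilon n\sqrt m\,\alpha\},$$
and that the optimal KL-regularized policy suboptimality is of order $\alpha^2$. Under mild conditions on $\delta$, this holds up to constants for every prompt distribution, provided that $\varepsilon$ is a constant or the entropy exceeds $\varepsilon n$. The lower bound comes from a Fano inequality for approximate differential privacy. The algorithm needs only $O(\log(1/\delta)/\varepsilon)$ users, however large the class. We also show that the characterization fails without convexity, and that it fails for some convex class at every entropy exponent above 2.

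## 1 Introduction

Large language models are commonly aligned by fitting a reward model to human comparisons and then optimizing a KL-regularized policy against it (Ouyang et al., 2022). The comparisons can reveal sensitive opinions of the people who made them. Differential privacy (DP) limits this leakage (Dwork et al., 2006). Since one annotator supplies many labels, the guarantee should cover all of them at once.

Zhang et al. (2025) began the theory of user-level label DP for RLHF. For a $d$-dimensional linear reward with well-spread features, they bound the privacy part of the parameter error from above by $\widetilde O(d^{3/2}/(\varepsilon n\sqrt m))$ and from below by $\Omega(d^{1/2}/(\varepsilon n\sqrt m))$. They identify this gap and their reliance on strong convexity as limitations.

Behind both limitations is a broader question: *given a reward class, how many users, and how many labels from each, does private alignment require?* The question is most pressing when the reward model has more degrees of freedom than there are annotators, and the usual general-purpose tools fail in that regime. No pure DP algorithm can learn there, so the ordinary exponential mechanism is unavailable. Packing lower bounds need an exponentially small $\delta$. Fingerprinting lower bounds allow realistic $\delta$, but need a prior built for the particular class.

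We answer the question in terms of the local metric entropy $h$. Our contributions are the following.

1. We prove a Fano inequality for $(\varepsilon,\delta)$-DP that applies to any loss (Theorem 1). It implies that, for every convex class with regular entropy of exponent $p<2$, error of order $\alpha$ requires $h(\alpha)\lesssim\varepsilon n\sqrt m\,\alpha$, even if only the labels are private (Theorem 2).

2. We give an algorithm, the quantile Gibbs mechanism, for arbitrary bounded reward classes. With $H=h(\alpha)+O(\log(1/\delta))$, it attains squared error
$$\alpha^2\asymp\frac{H}{\varepsilon nm}+\frac{H^2}{\varepsilon^2n^2m}$$
as soon as $n\gtrsim\log(1/\delta)/\varepsilon$. It protects prompts as well as labels and needs no coverage assumption (Theorems 3 and 4).

3. These bounds determine the minimax rates of reward estimation and policy learning (Theorem 5 and Corollary 1). For $h(\alpha)\asymp\alpha^{-p}$ and constant $\varepsilon$, the optimal suboptimality is of order
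$$(nm)^{-2/(2+p)}+(n\sqrt m)^{-2/(1+p)}.$$
Convexity cannot be dropped, and the threshold $p=2$ cannot be raised (Theorem 6).

## 2 Related Work

**User-level DP learning.** Levy et al. (2021) showed that privacy costs often decay as $1/\sqrt m$. Asi and Liu (2024) and Lowy (2026) obtain optimal rates for convex optimization. For general hypothesis classes, the pure DP algorithms of Levy et al. (2021) and Ghazi et al. (2023) need a number of users that grows with the complexity of the class. Reductions to replicability need few users, but each user must hold enough data to learn alone (Ghazi et al., 2021; Bun et al., 2023). A squared logarithm of the class size already appears in the replicable learner of Bun et al. (2023). Ghazi et al. (2023) also give a generic reduction to item-level approximate DP, which we compare with in Remark 2.

**Privacy in RLHF.** Chowdhury et al. (2024) study item-level private estimation of linear rewards, and Zhang et al. (2025) study the user-level problem. Cho and Sun (2026) prove item-level upper and lower bounds on KL-regularized suboptimality for linear rewards. Zhou et al. (2025) handle general function classes at the item level, using the exponential mechanism with a square loss. Wu et al. (2025) consider local privacy.

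**Minimax lower bounds.** Without privacy, rates are governed by the equation $h(\alpha)\asymp nm\alpha^2$ (Yang and Barron, 1999; Shrotriya and Neykov, 2022). Acharya et al. (2021) prove a private Fano inequality, and note that it requires $\delta$ of the order of the inverse packing size. Larger $\delta$ is handled by their Assouad lemma, by fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023; Lyu and Talwar, 2024), and by the van Trees inequality (Cai et al., 2024). These methods yield rates for specific models, including smoothness classes at the item level and linear regression at the user level (Zhang et al., 2026). To our knowledge, they have not given a bound for arbitrary convex reward classes in terms of entropy alone. Isoperimetry, which drives our argument, was connected to replicable mean estimation by Hopkins et al. (2024).

## 3 Preliminaries

### 3.1 RLHF

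A query $x=(s,a^0,a^1)$ consists of a prompt and two responses, and is drawn from a known distribution $\mu$. A reward $r$ in a class $\mathcal R$ defines the difference $f_r(x)=r(s,a^1)-r(s,a^0)$. Labels follow the Bradley–Terry–Luce model
$$\mathbb P[y=1\mid x]=\sigma(f^*(x)),\qquad f^*=f_{r^*},\qquad \sigma(z)=\frac1{1+e^{-z}}.$$
Each of $n$ users holds $m$ pairs $(x_{ij},y_{ij})$, and all pairs are independent.

Let $\mathcal F=\{f_r:r\in\mathcal R\}$, equipped with the $L_2(\mu)$ norm $\|\cdot\|$. An algorithm has **accuracy** $\alpha$ if, for every $f^*\in\mathcal F$, its output satisfies $\|\hat f-f^*\|\le\alpha$ with probability at least $2/3$.

**Assumption 1 (Boundedness).** Every $r\in\mathcal R$ satisfies $|r|\le B/2$. We write $\gamma=\sigma'(B)$.

**Definition 1 (Local entropy).** Let $\mathcal F(f,\alpha)=\{g\in\mathcal F:\|g-f\|\le\alpha\}$. Let $N(S,\alpha)$ be the least number of closed $\alpha$-balls centered in $\mathcal F$ that cover $S$. Set
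$$h(\alpha)=\sup_{\alpha'\ge\alpha}\ \sup_{f\in\mathcal F}\ \log N\big(\mathcal F(f,\alpha'),\alpha'/2\big).$$

The function $h$ is nonincreasing, and we assume that it is finite. A class of dimension $d$ has $h\le d\log5$. We also have $h(\alpha)\le\log N(\mathcal F,\alpha/2)$ and $\log N(\mathcal F,\alpha)\le\log N(\mathcal F,2^j\alpha)+jh(2\alpha)$. Hence global entropy of order $\alpha^{-p}$, with $p>0$, gives $h(\alpha)\asymp\alpha^{-p}$.

**Assumption 2 (Convexity and regular entropy).** The class $\mathcal F$ is convex. There are $A\ge1$, $p\in[0,2)$ and $\alpha_0>0$ such that $h(\alpha')\le A(\alpha/\alpha')^p\,h(\alpha)$ whenever $\alpha'\le\alpha\le\alpha_0$.

Only the lower bound uses Assumption 2.

In statements about policies, $s\sim\rho$ and the two responses are independent draws from a reference policy $\pi_0(\cdot\mid s)$. For a fixed $\beta>0$, define
$$J_r(\pi)=\mathbb E_{s}\big[\mathbb E_{a\sim\pi}\,r(s,a)-\beta\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s))\big].$$
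Its maximizer is $\pi_r\propto\pi_0e^{r/\beta}$. The suboptimality of $\pi$ is $\mathrm{Gap}_r(\pi)=J_r(\pi_r)-J_r(\pi)$.

### 3.2 Differential Privacy

**Definition 2 (User-level DP and label DP).** An algorithm $M$ is $(\varepsilon,\delta)$ user-level DP if
$$\mathbb P[M(D)\in E]\le e^\varepsilon\,\mathbb P[M(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one user's data. It is user-level *label* DP if this is required only when $D,D'$ differ in one user's labels.

Throughout, $0<\varepsilon\le10$ and $\delta\le1/3$, and algorithms use $\delta>0$. Constants $c,C>0$ depend only on $B$ and, where these are relevant, on $A,p,\beta$.

## 4 Sub-optimality of Pure Privacy and a General Lower Bound

### 4.1 User-level Pure Privacy

Randomized response and the exponential mechanism both have $\delta=0$. The standard packing argument shows that such methods eventually stop benefiting from larger $m$.

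**Fact 1.** *If an $(\varepsilon,0)$ user-level label DP algorithm has accuracy $\alpha/4$, then $h(\alpha)\le\varepsilon n+1$.*

Indeed, $\mathcal F$ contains at least $e^{h(\alpha)}$ functions at pairwise distance greater than $\alpha/2$. Their success events are disjoint. Under any fixed $f^*$, each of these events has probability at least $\frac23e^{-\varepsilon n}$, by group privacy.

### 4.2 Lower Bound of User-level DP-RLHF

For approximate DP, a large packing is not an obstacle by itself, as Theorem 6 will show. We replace the packing by a model indexed by a Gaussian vector. Write $\mathrm{tr}_{>\tau}$ for the sum of the eigenvalues that exceed $\tau$.

**Theorem 1 (Fano inequality for approximate DP).** *Let $G\sim\mathcal N(0,I_d)$, and let $X$ be independent of $G$. Given $X$ and $G=g$, let $Y_1,\dots,Y_n$ be independent and finitely valued, with positive mass functions that are $C^1$ in $g$. Let $S_i$ be the score of $Y_i$ with respect to $g$, and let $\mathcal I=\sum_i\mathbb E[S_iS_i^\top\mid X,G]$. Suppose that $|\langle v,S_i\rangle|\le\kappa\sqrt{v^\top\mathcal Iv}$ for all $v$ and $i$.*

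*Let $M(X,Y)$ have finite range and be $(\varepsilon,\delta)$-DP with respect to replacing one $Y_i$. Assign to each output $o$ a set $A_o$ with $\mathbb P[G\in A_o]\le e^{-H}$, where $H\ge2$. Then, for every $\tau>0$,*
$$\mathbb P[G\in A_{M}]\le e^{-H/2}+\frac{C}{\sqrt H}\Big[(\varepsilon\sqrt n+\delta n\kappa)\sqrt\tau+\sqrt{\mathbb E\,\mathrm{tr}_{>\tau}\mathcal I}\Big],$$
*where $C$ is absolute.*

**Remark 1.** Letting $\tau\to0$ shows that success requires $H\lesssim\mathbb E\,\mathrm{tr}\,\mathcal I$, a non-private bound. If $\mathcal I\preceq\tau I_d$ and $\delta$ is small, success also requires $H\lesssim\varepsilon^2n\tau$. Thus a private algorithm can use only about $\varepsilon^2n$ directions' worth of Fisher information.

To apply Theorem 1, we project a Gaussian vector onto the convex hull of a local packing and then smooth the resulting map. This gives a Lipschitz parametrization that is as spread out as the packing itself.

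**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\alpha\le\alpha_0$, $h(\alpha)\ge C$ and $\delta\le\varepsilon/\sqrt{nm}$. If an $(\varepsilon,\delta)$ user-level label DP algorithm has accuracy $c\alpha$, then*
$$h(\alpha)\le C\min\{nm\alpha^2,\ \varepsilon n\sqrt m\,\alpha\}.$$

## 5 Main Method

> **Algorithm 1: Quantile Gibbs mechanism**
>
> **Input:** dataset $D$, privacy parameters $(\varepsilon,\delta)$, target error $\alpha$.
>
> 1. Set $\eta=\min\{\varepsilon,1\}/3$, $\ H=h(\alpha)+9\log(3/\delta)$, $\ k=\lfloor\min\{n/8,H/\eta\}\rfloor$ and $\Lambda=H/(\gamma\alpha)^2$.
> 2. Fix a maximal set $T\subseteq\mathcal F$ whose pairwise distances exceed $\alpha$.
> 3. Form $8k$ disjoint blocks of $\lfloor n/(8k)\rfloor$ users each.
> 4. Let $\ell_f(x,y)=(y-\sigma(f(x)))^2$. For $f,g\in T$, compute the average of $\ell_f-\ell_g$ in each block. Let $\Delta_{(j)}(f,g)$ be the $j$-th smallest of these averages.
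> 5. Set $\nu_j(f)=\big(\sum_{g\in T}e^{\Lambda\Delta_{(j)}(f,g)}\big)^{-1}$ and $Z_j=\sum_{f\in T}\nu_j(f)$.
> 6. Let $b$ be the number of $j\in\{1,\dots,2k\}$ with $Z_{3k-j}\le e^{\eta k}Z_{5k+j}$. If $b+\mathrm{Lap}(1/\eta)\le k$, return a fixed element of $T$.
> 7. Otherwise return $f\in T$ with probability proportional to $U(f)=\sum_{j=3k}^{5k}e^{\eta(j-3k)}\nu_j(f)$.

If each block average equaled its expectation, every $\nu_j$ would be the Gibbs distribution of the population loss. Replacing a user moves each order statistic by at most one position, so it changes $U$ by a factor of at most $e^\eta$, apart from one boundary term. Step 6 privately checks that this term is negligible. The check involves only the total masses $Z_j$. For this reason the blocks need to agree only on average over the Gibbs distribution, and not uniformly over the class.

Pairwise comparisons across blocks come from median-of-means tournaments (Lugosi and Mendelson, 2020), and posteriors built from pairwise tests appear in Baraud and Birgé (2020). Steps 6 and 7 adapt the restricted exponential mechanism of Brown et al. (2021), which builds on propose-test-release (Dwork and Lei, 2009). We replace their Tukey depth regions by the interlacing measures $\nu_j$.

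**Theorem 3.** *If $n\ge C\log(1/\delta)/\varepsilon$, then Algorithm 1 is $(\varepsilon,\delta)$ user-level DP.*

**Theorem 4.** *Let Assumption 1 hold, let $n\ge C\log(1/\delta)/\varepsilon$, and suppose that*
$$\alpha^2\ge C\Big(\frac{H}{\varepsilon nm}+\frac{H^2}{\varepsilon^2n^2m}\Big),\qquad H=h(\alpha)+9\log(3/\delta).\tag{1}$$
*Let $f^*$ be any function with $|f^*|\le B$ that lies within distance $\alpha$ of a member of $\mathcal F$. Then the output of Algorithm 1 satisfies $\|\hat f-f^*\|\le C\alpha$ with probability at least $1-\delta$.*

**Remark 2.** Consider a finite class with $\log|\mathcal F|\ge n$ and constant $\varepsilon$. The reduction of Ghazi et al. (2023) runs an item-level algorithm with budget about $1/\sqrt m$. Applied to the exponential mechanism with square loss, it guarantees squared error $\widetilde O(\log|\mathcal F|/(n\sqrt m))$. Theorem 4 gives the square of this quantity, with no logarithmic overhead.

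We now combine the two bounds. Define the critical radius
$$\alpha_*=\inf\big\{\alpha>0:\ h(\alpha)\le\min\{nm\alpha^2,\ \varepsilon n\sqrt m\,\alpha\}\big\}.$$

**Theorem 5 (Minimax rate).** *Let Assumptions 1 and 2 hold. Suppose that $\alpha_*\le\alpha_0$, that $\delta\le\varepsilon/\sqrt{nm}$, and that $\min\{\varepsilon n,h(2\alpha_*)\}\ge C\log(1/\delta)$. Let $\alpha_{\rm opt}$ be the infimum of the accuracies of $(\varepsilon,\delta)$ user-level label DP algorithms. Then*
$$c\,\alpha_*\le\alpha_{\rm opt}\le\begin{cases}C\alpha_*&\text{if }h(2\alpha_*)\ge\varepsilon n,\\ C\alpha_*/\sqrt\varepsilon&\text{in all cases.}\end{cases}$$
*The same bounds hold for user-level DP.*

**Corollary 1 (Policy learning).** *In the policy setting of Section 3.1, let $\mathrm{Gap}_{\rm opt}$ be the infimum of the suboptimality bounds that private algorithms guarantee with probability $2/3$ for every $r^*\in\mathcal R$. Under Assumption 1, $\mathrm{Gap}_{\rm opt}\asymp\alpha_{\rm opt}^2$ for either privacy notion.*

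The corollary covers every algorithm that outputs a policy, including direct methods that never fit a reward model.

**Remark 3.** Take $\varepsilon$ constant. The number of labels needed for error of order $\alpha$ is then
$$nm\asymp\frac{h(\alpha)}{\alpha^2}\max\Big\{1,\frac{h(\alpha)}n\Big\}.$$
Privacy costs only a constant factor when the number of users exceeds the entropy. Otherwise it multiplies the label budget by the entropy per user.

Suppose that $h(\alpha)\asymp\alpha^{-p}$ with $0<p<2$, and take $\delta=(nm)^{-2}$. The conditions of Theorem 5 hold for large $nm$ once $n\ge C\log(nm)$, and
$$\alpha_{\rm opt}\asymp(nm)^{-1/(2+p)}+(n\sqrt m)^{-1/(1+p)}.$$
The transition occurs at $m\asymp n^{2/p}$. Examples include bounded kernel classes with eigenvalues $\lambda_j\asymp j^{-2/p}$. They also include two-layer ReLU networks of bounded variation norm on uniform features in the unit ball of $\mathbb R^d$, $d\ge2$, for which $p=2d/(d+3)$ (Siegel and Xu, 2024).

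For linear rewards with feature covariance of order $I_d/d$, the privacy term corresponds to parameter error $d^{3/2}/(\varepsilon n\sqrt m)$. This agrees with the upper bound of Zhang et al. (2025).

Our last theorem shows that entropy no longer determines the rate when Assumption 2 is dropped.

**Theorem 6.** *Let $\varepsilon=1$, $\delta=1/m$ and $n=\lceil C\log m\rceil$. A class with $h(\alpha)\asymp\alpha^{-p}$ then has $\alpha_*=m^{-1/(2p+2)+o(1)}$. Nevertheless, user-level DP algorithms attain the following polynomially smaller errors.*

*(a) For every $p>0$, there is a nonconvex class with this entropy on which accuracy $O(m^{-1/(p+2)})$ is attainable.*

*(b) For every $p>2$, there is a convex class with this entropy on which accuracy $O(m^{-1/\max\{6,p+2\}})$ is attainable.*

For the worst-case query distribution, a characterization up to a logarithm holds for all convex classes. See Appendix A.1.

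## 6 Conclusion

We characterized the cost of user-level privacy in RLHF for convex reward classes with regular entropy of exponent below 2. The cost is governed by the ratio of the entropy to the number of users. In the regimes where our bounds match, protecting the prompts and responses costs no more than protecting the labels alone.

## 7 Limitations

Our results are statistical. Algorithm 1 enumerates a net built from $\mu$ and is not efficient, and we report no experiments. The constants may be exponential in $B$ and $B/\beta$.

When $\varepsilon\to0$ and the entropy is below $\varepsilon n$, our bounds on the squared error can differ by a factor of up to $1/\varepsilon$. Appendix A.2 shows that the responsible term in (1) is necessary for some classes. We do not settle the boundary case $p=2$. Finally, the data are offline and all users share one reward.

## A Other Details

### A.1 Extension to All Convex Classes

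Let $\mathrm{fat}(\alpha)$ be the largest $d$ for which there are points $x_1,\dots,x_d$ and levels $t_1,\dots,t_d$ with the following property. For every $e\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $e_j(f(x_j)-t_j)\ge\alpha$ for all $j$.

**Corollary 2.** *Let $\mathcal F$ be convex, let Assumption 1 hold, and let $\alpha\le B$. For every $\mu$, Theorem 4 applies with $h(\alpha)\le C\,\mathrm{fat}(c\alpha)\log(2B/\alpha)$. Conversely, suppose that $C\le\mathrm{fat}(\alpha)<\infty$ and $\delta\le\varepsilon/\sqrt{nm}$. Then there is a $\mu$ for which accuracy $c\alpha$ under user-level label DP requires*
$$\mathrm{fat}(\alpha)\le C\min\{nm\alpha^2,\ \varepsilon n\sqrt m\,\alpha\}.$$

*Proof.* The entropy bound is the theorem of Mendelson and Vershynin (2003).

For the converse, let $\mu$ be uniform on $d=\mathrm{fat}(\alpha)$ shattered points. For each $v\in\mathbb R^d$, one of the shattering functions satisfies $\sum_jv_j(f(x_j)-t_j)\ge\alpha\|v\|_1$. By the separation theorem, their convex hull contains the cube $t+[-\alpha,\alpha]^d$.

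This cube has radius $\alpha$. The vertices within distance $\alpha/2$ of a point disagree with its sign pattern in at most $d/4$ coordinates, so they form a fraction at most $e^{-d/8}$ of all vertices. The local entropy of the cube therefore lies between $d/8$ and $d\log5$ at all scales up to $\alpha$. Apply Theorem 2 to the cube, with $p=0$. ∎

### A.2 The Term $H/(\varepsilon nm)$

We use the private Assouad argument of Acharya et al. (2021). Let $\delta\le\varepsilon$ and $d\le\varepsilon nm$. Let $\mu$ put mass $q=1/(100\varepsilon nm)$ on each of $d$ points. Let $\mathcal F$ consist of the functions with values in $[-1,1]$ on these points and value zero elsewhere, so that $h\le d\log5$.

Draw $f^*$ uniformly from $\{\pm1\}^d$. Under the natural coupling, flipping one coordinate changes the labels of at most $nmq$ users in expectation. Each changed user moves the output law by at most $\varepsilon+\delta$ in total variation, so the flip moves it by at most $0.02$. Each sign is therefore estimated incorrectly with probability at least $0.49$. With probability greater than $1/3$, at least $d/10$ signs are wrong. The squared error is then at least $d/(1000\varepsilon nm)$.

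## B Omitted Proofs

We use four classical facts about a standard Gaussian vector $G$ (see Ledoux, 1996). Write $w(K)=\mathbb E\sup_{v\in K}\langle G,v\rangle$ for the Gaussian width.

- **Isoperimetry with the coarea formula.** Let $q:\mathbb R^d\to[0,1]$ be $C^1$, and let $P_v=\mathbb P[q(G)>v]$. Then
$$\mathbb E\|\nabla q(G)\|\ge c\int_{\{v:\,P_v\le1/2\}}P_v\sqrt{\log(1/P_v)}\,dv.$$
- **Concentration.** If $\Psi$ is $L$-Lipschitz, then $\mathbb P[\Psi(G)\le\mathbb E\Psi(G)-a]\le e^{-a^2/(2L^2)}$ for $a>0$.
- **Sudakov's inequality.** A set containing $N$ points at pairwise distance at least $a$ has width at least $ca\sqrt{\log N}$.
- **Dudley's inequality.** A set $K$ of radius at most $a$ satisfies $w(K)\le C\sum_{j\ge1}2^{-j}a\sqrt{\log N(K,2^{-j}a)}$.

### B.1 Proof of Theorem 1

Condition on $X$, and let $q_o(g)=\mathbb P[M=o\mid X,G=g]$. These functions are $C^1$ and sum to one.

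**Success forces large gradients.** Fix $o$ with $\mathbb Eq_o(G)>0$, and put $v_0=e^{H/2}\,\mathbb Eq_o(G)$. For $v>v_0$, Markov's inequality gives $\mathbb P[q_o(G)>v]\le e^{-H/2}\le1/2$. By isoperimetry,
$$\begin{aligned}\mathbb E[q_o(G)\mathbf 1_{A_o}(G)]&\le v_0e^{-H}+\int_{v_0}^\infty\mathbb P[q_o(G)>v]\,dv\\&\le e^{-H/2}\,\mathbb Eq_o(G)+\frac C{\sqrt H}\,\mathbb E\|\nabla q_o(G)\|.\end{aligned}$$
Summing over $o$ gives
$$\mathbb P[G\in A_M\mid X]\le e^{-H/2}+\frac C{\sqrt H}\,\mathbb E\sum_o\|\nabla q_o(G)\|.\tag{2}$$

**Privacy forces small gradients.** Now also fix $G=g$. With $S=\sum_iS_i$, we have $\nabla q_o=\mathbb E[\mathbf 1\{M=o\}S]$. Let $P$ be the orthogonal projection onto the eigenspaces of $\mathcal I$ with eigenvalue greater than $\tau$. The scores are independent and centered, so
$$\sum_o\|P\nabla q_o\|\le\mathbb E\|PS\|\le\sqrt{\mathrm{tr}_{>\tau}\mathcal I}.\tag{3}$$

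Let $v_o$ be the unit vector in the direction of $(I_d-P)\nabla q_o$, or zero if that vector vanishes. Then $v_o^\top\mathcal Iv_o\le\tau$, and
$$\sum_o\|(I_d-P)\nabla q_o\|=\sum_i\mathbb E\langle v_M,S_i\rangle.$$

We bound each term by the usual fingerprinting comparison. Let $M_i$ be the output after $Y_i$ is replaced by an independent copy. Given both datasets, the function $o\mapsto\langle v_o,S_i\rangle$ is bounded in absolute value by $\kappa\sqrt\tau$. Applying DP to its positive and negative parts, and then averaging over the datasets, gives
$$\mathbb E\langle v_M,S_i\rangle\le\mathbb E\langle v_{M_i},S_i\rangle+(e^\varepsilon-1)\,\mathbb E|\langle v_{M_i},S_i\rangle|+2\delta\kappa\sqrt\tau.$$

The output $M_i$ is independent of $S_i$ and has the same law as $M$. The first term on the right is therefore zero. Moreover,
$$\sum_i\mathbb E\langle v_{M_i},S_i\rangle^2=\mathbb E[v_M^\top\mathcal Iv_M]\le\tau.$$
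By Cauchy–Schwarz,
$$\sum_o\|(I_d-P)\nabla q_o\|\le(e^\varepsilon-1)\sqrt{n\tau}+2\delta n\kappa\sqrt\tau.\tag{4}$$
Insert (3) and (4) into (2), average over $X$, and use Jensen's inequality and $e^\varepsilon-1\le C\varepsilon$. ∎

### B.2 Proof of Theorem 2

**A local packing.** Choose $\alpha'\ge\alpha$ and $f_0$ attaining the supremum in $h(\alpha)$. A maximal subset of $\mathcal F(f_0,\alpha')$ with pairwise distances greater than $\alpha'/2$ has at least $e^{h(\alpha)}$ elements. Shrink it toward $f_0$ by the factor $\alpha/\alpha'$. By convexity, the result is a set $\mathcal P\subseteq\mathcal F(f_0,\alpha)$ with pairwise distances greater than $\alpha/2$.

**Non-private component.** For $f\in\mathcal P$, the KL divergence between the data laws under $f$ and $f_0$ is at most $nm\alpha^2/8$. An algorithm with accuracy $\alpha/4$ identifies a member of $\mathcal P$ with probability at least $2/3$. The classical Fano inequality gives $h(\alpha)\le Cnm\alpha^2$.

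**Private component, step 1: small balls have small width.** Let $K\subseteq\mathcal F(f_0,\alpha)$ be the convex hull of $\mathcal P\cup\{f_0\}$. Identify its affine span isometrically with $\mathbb R^d$, with $f_0$ as the origin. After discarding a null set of queries, evaluation at $x$ is an affine function on this space, bounded by $B$ on $K$. By Sudakov's inequality,
$$w:=w(K)\ge c\,\alpha\sqrt{h(\alpha)}.$$

For $o\in K$ and $\xi\in(0,1)$, put $K_o=\{f\in K:\|f-o\|\le\xi\alpha\}$. Repeated halving and Assumption 2 give
$$\log N(K_o,2^{-j}\xi\alpha)\le jA(2^j/\xi)^p\,h(\alpha).$$
Since $p<2$, Dudley's sum converges and $w(K_o)\le C\xi^{1-p/2}\alpha\sqrt{h(\alpha)}$. Fix $\xi=\xi(A,p)$ small enough that
$$w(K_o)\le w/2\qquad\text{for all }o\in K.\tag{5}$$

**Step 2: a well-spread Lipschitz prior.** Set
$$t=\frac{2\alpha^2}w,\qquad H=\frac{w^2}{128\alpha^2}.$$
Then $H\ge c\,h(\alpha)$ and $t^2=\alpha^2/(32H)$. Let $\theta(g)$ be the Euclidean projection of $tg$ onto $K$, and let $A_o=\{g:\theta(g)\in K_o\}$.

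As in Chatterjee (2014), we use the fact that $\theta(g)$ maximizes $\langle g,v\rangle-\|v\|^2/(2t)$ over $v\in K$. Hence every $g\in A_o$ satisfies
$$\Psi(g):=\sup_{v\in K}\langle g,v\rangle-\sup_{v\in K_o}\langle g,v\rangle\le\frac{\alpha^2}{2t}=\frac w4.$$
The function $\Psi$ is $2\alpha$-Lipschitz, and its mean is at least $w/2$ by (5). Concentration gives
$$\mathbb P[G\in A_o]\le e^{-H}.\tag{6}$$

The map $\theta$ is the $t$-Lipschitz gradient of a convex function. Its Jacobian $D\theta$ is therefore symmetric with eigenvalues in $[0,t]$ almost everywhere. Gaussian integration by parts yields
$$\mathbb E\|D\theta(G)\|_F^2\le t\,\mathbb E\,\mathrm{tr}\,D\theta(G)=t\,\mathbb E\langle G,\theta(G)\rangle\le tw=2\alpha^2.\tag{7}$$

**Step 3: smoothing.** Under label DP the algorithm may depend arbitrarily on the queries. We must therefore control the Fisher information at the observed queries, and for this we need pointwise bounds on the derivatives of the prior.

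Let $u=\xi^2/96$, let $G'$ be an independent standard Gaussian vector, and define
$$f_g=\mathbb E\,\theta\big(e^{-u}g+\sqrt{1-e^{-2u}}\,G'\big).$$
By convexity, $f_g\in K$. The map $g\mapsto f_g$ is smooth and $t$-Lipschitz. By Jensen's inequality and (7), $\mathbb E\|Df_G\|_F^2\le2\alpha^2$.

This smoothing multiplies the Hermite component of degree $j$ by $e^{-uj}$, and $(1-e^{-uj})^2\le uj$. Hence
$$\mathbb E\|f_G-\theta(G)\|^2\le u\,\mathbb E\|D\theta(G)\|_F^2\le2u\alpha^2.$$
Markov's inequality gives
$$\mathbb P\big[\|f_G-\theta(G)\|>\xi\alpha/2\big]\le1/12.\tag{8}$$

Put $z_g(x)=\nabla_gf_g(x)$. Differentiating the Gaussian kernel gives
$$z_g(x)=(e^{2u}-1)^{-1/2}\,\mathbb E\big[G'\;\theta(e^{-u}g+\sqrt{1-e^{-2u}}\,G')(x)\big].$$
Therefore
$$\|z_g(x)\|^2\le b^2:=\frac{B^2}{2u},\qquad\mathbb E_x[z_gz_g^\top]\preceq t^2I_d,\qquad\mathbb E\|z_G(x)\|^2\le2\alpha^2.\tag{9}$$

**Step 4: Fisher information.** Generate the data with $f^*=f_G$. Let $X$ collect all queries, and let $Y_i$ collect the labels of user $i$. With $z_{ij}=z_g(x_{ij})$,
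$$S_i=\sum_j\big(y_{ij}-\sigma(f_g(x_{ij}))\big)z_{ij},\qquad\mathcal I=\sum_{i,j}\sigma'(f_g(x_{ij}))\,z_{ij}z_{ij}^\top.$$
By Cauchy–Schwarz, the score condition of Theorem 1 holds with $\kappa=\sqrt{m/\gamma}$.

Let $\bar{\mathcal I}=\mathbb E[\mathcal I\mid G]$. Given $G$, the summands of $\mathcal I$ are independent. By (9),
$$\bar{\mathcal I}\preceq nmt^2I_d,\qquad\mathbb E\|\mathcal I-\bar{\mathcal I}\|_F^2\le nm\,\mathbb E\|z_G(x)\|^4\le2nmb^2\alpha^2.$$

Take $\tau=C_1nmt^2$ with $C_1\ge2$. A unit eigenvector $v$ of $\mathcal I$ with eigenvalue $\lambda>\tau$ satisfies $v^\top(\mathcal I-\bar{\mathcal I})v\ge\lambda/2$. Summing the inequality $\lambda\le\lambda^2/\tau$ over an orthonormal family of such eigenvectors gives
$$\mathbb E\,\mathrm{tr}_{>\tau}\mathcal I\le\frac4\tau\,\mathbb E\|\mathcal I-\bar{\mathcal I}\|_F^2\le\frac{256\,b^2}{C_1}\,H.\tag{10}$$

**Step 5: conclusion.** Suppose that the algorithm has accuracy $\xi\alpha/6$. Round its output to the nearest point $M$ of a finite $(\xi\alpha/6)$-net of $K$. This preserves privacy, and $\|M-f_G\|\le\xi\alpha/2$ with probability at least $2/3$. By (8), $\mathbb P[G\in A_M]\ge7/12$.

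The assumption on $\delta$ gives $\delta n\kappa\le\varepsilon\sqrt{n/\gamma}$. Theorem 1, together with (6) and (10), now yields
$$\frac7{12}\le e^{-H/2}+\frac{Cb}{\sqrt{C_1}}+\frac{C\sqrt{C_1}\,\varepsilon n\sqrt m\,t}{\sqrt H}.$$
The first two terms are each at most $1/12$ once $h(\alpha)$ and $C_1$ exceed suitable constants. Since $t=\alpha/\sqrt{32H}$, it follows that $H\le C\varepsilon n\sqrt m\,\alpha$. Finally, $H\ge c\,h(\alpha)$. ∎

### B.3 Proof of Theorem 3

The condition on $n$ ensures that
$$8\log(3/\delta)\le\eta k\le H.\tag{11}$$
Put $\zeta=e^{-\eta k}$. Let $D,D'$ be neighboring datasets, and mark quantities computed from $D'$ with a prime.

The measures $\nu_j$ are nonincreasing in $j$. Only one block differs between $D$ and $D'$, so the order statistics interlace and
$$\nu_{j+1}\le\nu'_j\le\nu_{j-1}.\tag{12}$$

If the inequality in step 6 holds for $j$, it holds for all smaller $j$. If it holds for $j\ge2$ on $D$, then by (12) it holds for $j-1$ on $D'$. Thus $|b-b'|\le1$, and the noisy test is $\eta$-DP.

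By (12), $U\le\nu_{3k}+e^\eta U'$ and $U'\le\nu_{3k-1}+e^\eta U$. Suppose that $b\ge1$. Then
$$Z_{3k}\le Z_{3k-1}\le e^{\eta k}Z_{5k}\le\zeta\,U(T),$$
and so $U'(T)\le(e^\eta+\zeta)U(T)$. For every $E\subseteq T$,
$$\frac{U(E)}{U(T)}\le\zeta+e^\eta(e^\eta+\zeta)\frac{U'(E)}{U'(T)}\le e^{2\eta}\frac{U'(E)}{U'(T)}+3\zeta.$$
If instead $b=0$, then step 7 is reached on $D$ with probability at most $\zeta$.

In both cases, combining with the privacy of the test gives
$$\mathbb P[M(D)\in E]\le e^{3\eta}\,\mathbb P[M(D')\in E]+3\zeta.$$
Here $3\eta\le\varepsilon$, and $3\zeta\le\delta$ by (11). ∎

### B.4 Proof of Theorem 4

Let $L(f)=\mathbb E[\ell_f-\ell_{f^*}]=\|\sigma(f)-\sigma(f^*)\|^2$. Then
$$\gamma^2\|f-f^*\|^2\le L(f)\le\|f-f^*\|^2/16.$$
Put $u(f)=\Lambda L(f)$, and let $Q(f)\propto e^{-u(f)}$ be the population Gibbs distribution on $T$.

**Step 1: $Q$ is concentrated.** Let $f^\circ\in\mathcal F$ be within $\alpha$ of $f^*$. For $j\ge0$, the points of $T$ within $2^j\alpha$ of $f^*$ lie in $\mathcal F(f^\circ,2^{j+1}\alpha)$. After $j+2$ halvings, this set is covered by at most $e^{(j+2)H}$ balls of radius $\alpha/2$. Each such ball contains at most one point of $T$.

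Points farther than $2^{j-1}\alpha$ from $f^*$ have $u\ge4^{j-1}H$. Hence
$$\sum_{f\in T}e^{-u(f)/4}\le e^{2H}+\sum_{j\ge1}e^{(j+2-4^{j-2})H}\le e^{CH}.$$
Some point of $T$ is within $2\alpha$ of $f^*$, and it has $u\le H/(4\gamma^2)$. Therefore, for a constant $C_0=C_0(B)$,
$$\mathbb E_{f\sim Q}\,e^{3u(f)/4}\le e^{C_0H}.\tag{13}$$

**Step 2: comparing $\nu_j$ with $Q$.** Let $V_i(f)$ be the average of $\ell_f-\ell_{f^*}$ in block $i$, minus $L(f)$. Define
$$R(f)=\frac1k\sum_{i=1}^{8k}|V_i(f)|,\qquad W=\mathbb E_{f\sim Q}\,e^{\Lambda R(f)}.$$

Let $k\le j\le7k$. Among any $8k$ real numbers, at least $k$ are as large in absolute value as the $j$-th smallest. Applying this to the numbers $V_i(f)-V_i(g)$ gives
$$|\Delta_{(j)}(f,g)-L(f)+L(g)|\le R(f)+R(g).$$
We also have $e^{\Lambda(L(f)-L(g))}=Q(g)/Q(f)$, and Jensen's inequality gives $\mathbb E_Qe^{-\Lambda R}\ge1/W$. It follows that
$$W^{-1}Q(f)e^{-\Lambda R(f)}\le\nu_j(f)\le W\,Q(f)e^{\Lambda R(f)},\qquad W^{-2}\le Z_j\le W^2.\tag{14}$$

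**Step 3: exponential moments.** Each block has $\bar m\ge nm/(16k)$ samples. Let $\vartheta=\eta k/H$, which is at most 1 by (11). We have
$$\bar m(\eta k)^2\ge\tfrac1{256}\min\{\eta^2n^2m,\ \eta nmH\}.$$
For any fixed $c_1>0$, a large enough constant in (1) therefore ensures that
$$\Lambda/\bar m\le c_1\vartheta^2H,\qquad\text{and hence}\qquad\Lambda/(k\bar m)\le c_1\vartheta.\tag{15}$$

The variable $V=V_i(f)$ is an average of $\bar m$ independent centered variables. Each is bounded by 2 in absolute value and has variance at most $4L(f)$. With $v=4L(f)/\bar m$, this gives $\mathbb E|V|\le\sqrt v$, and $\mathbb Ee^{\pm sV}\le e^{s^2v}$ for $0\le s\le\bar m/2$. Since $e^{|z|}\le|z|+e^z+e^{-z}-1$,
$$\mathbb Ee^{s|V|}\le s\sqrt v+2e^{s^2v}-1\le\exp(s\sqrt v+2s^2v).$$

Take $s=\Lambda/k$, which is admissible by (15), and multiply over the $8k$ independent blocks. Using (15) and $2\sqrt{uH}\le u+H$, we obtain
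$$\log\mathbb Ee^{\Lambda R(f)}\le16\sqrt{\frac{\Lambda u(f)}{\bar m}}+\frac{64\Lambda u(f)}{k\bar m}\le\lambda\,(u(f)+H),\tag{16}$$
where $\lambda=(8\sqrt{c_1}+64c_1)\vartheta$.

Choose $c_1$ small in terms of $C_0$. Then $\lambda\le1/4$. By (13), (16) and Jensen's inequality,
$$\mathbb EW\le\exp\big(\lambda H(1+4C_0/3)\big)\le e^{\eta k/8}.$$

**Step 4: conclusion.** By Markov's inequality, the event $\mathcal E=\{W\le e^{\eta k/4}\}$ fails with probability at most $e^{-\eta k/8}$. On $\mathcal E$, (14) gives $b=2k$, so the test rejects with probability at most $e^{-\eta k}$.

Also by (14), step 7 selects $f$ with probability at most $W^3Q(f)e^{\Lambda R(f)}$. Let $C_2=2C_0+4$. By (13) and (16), the probability that $\mathcal E$ holds and step 7 returns an $f$ with $u(f)>C_2H$ is at most
$$e^{3H/4}\,\mathbb E_Q\big[e^{(u+H)/4}\mathbf 1\{u>C_2H\}\big]\le e^{H-C_2H/2+C_0H}=e^{-H}.$$

By (11), these three failure probabilities sum to at most $\delta$. Finally, $u(\hat f)\le C_2H$ implies $\|\hat f-f^*\|\le\sqrt{C_2}\,\alpha$. ∎

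### B.5 Proof of Theorem 5

**Lower bound.** Let $C'\ge1$ be the constant in the conclusion of Theorem 2, and set $\alpha=\alpha_*/(2C')$. The hypotheses of that theorem hold at $\alpha$. If accuracy $c\alpha$ were attainable, then
$$h(\alpha_*/2)\le h(\alpha)\le\min\{nm(\alpha_*/2)^2,\ \varepsilon n\sqrt m\,\alpha_*/2\}.$$
This contradicts the definition of $\alpha_*$.

**Upper bound.** Let $a=2\alpha_*$, so that $h(a)\le\min\{nma^2,\varepsilon n\sqrt m\,a\}$. For every $\alpha\ge a$, the quantity $H$ in (1) is at most $Ch(a)$. The second term of (1) is thus at most $Ca^2$, and the first is at most $Ca^2/\varepsilon$. If $h(a)\ge\varepsilon n$, the first term is also at most $Ch(a)^2/(\varepsilon^2n^2m)\le Ca^2$. Apply Theorems 3 and 4.

User-level DP implies user-level label DP, so both bounds hold for both notions. ∎

### B.6 Proof of Corollary 1

Let $\Phi(r)=\max_\pi J_r(\pi)=\beta\,\mathbb E_s\log\mathbb E_{a\sim\pi_0}e^{r/\beta}$. For $r,r'\in\mathcal R$, put $r_t=r'+t(r-r')$ and $\psi(t)=\Phi(r_t)$. Then
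$$\psi''(t)=\beta^{-1}\,\mathbb E_s\mathrm{Var}_{\pi_{r_t}}(r-r').$$
For $t\in[0,1]$, the density $\pi_{r_t}/\pi_0$ lies in $[e^{-B/\beta},e^{B/\beta}]$. Also $2\,\mathbb E_s\mathrm{Var}_{\pi_0}(r-r')=\|f_r-f_{r'}\|^2$. Hence $\psi''(t)\asymp\|f_r-f_{r'}\|^2$ on $[0,1]$.

It follows that
$$\mathrm{Gap}_r(\pi_{r'})=\psi(1)-\psi(0)-\psi'(0)\le C\|f_r-f_{r'}\|^2.$$
Given an estimate with accuracy $\alpha$, round it to a finite $\alpha$-net of $\mathcal F$ and output the corresponding policy. Its gap is at most $C\alpha^2$.

Conversely, $J_r(\pi)$ is affine in $r$, so every policy $\pi$ satisfies
$$\mathrm{Gap}_r(\pi)+\mathrm{Gap}_{r'}(\pi)\ge\psi(1)+\psi(0)-2\psi(1/2)\ge c\|f_r-f_{r'}\|^2.$$
Suppose that a private policy $\hat\pi$ has $\mathrm{Gap}_{r^*}(\hat\pi)\le\Delta$. Output $f_{\hat r}$ for any $\hat r\in\mathcal R$ with $\mathrm{Gap}_{\hat r}(\hat\pi)\le\Delta$. Its error is at most $C\sqrt\Delta$. Both conversions are post-processing and preserve privacy. ∎

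### B.7 Proof of Theorem 6

**Construction.** Level $l\ge0$ consists of $\lceil\exp(2^{pl})\rceil$ indices $j$, each with amplitude $a_j=2^{-l}$. The prompt is a sequence of independent uniform signs $\chi_j$. The two responses are fixed and the first has reward zero, so any bounded function of the prompt is a reward difference.

Let $\mathcal F_0=\{0\}\cup\{a_j\chi_j\}_j$, and let $\mathcal F_1$ be its convex hull. By orthonormality, $\mathcal F_0$ has entropy of order $\alpha^{-p}$.

For $p>2$, so does $\mathcal F_1$. To see this, let $\alpha=2^{-L}$. The levels above $L$ contribute norm at most $\alpha$. The convex hull of the remaining levels has width at most $C\sum_{l\le L}2^{l(p/2-1)}\le C\alpha^{1-p/2}$. By Sudakov's inequality, its entropy at scale $\alpha$ is at most $C\alpha^{-p}$.

Write $f^*=\sum_j\theta_j\chi_j$, where $\theta_j\ge0$ and $\sum_j\theta_j/a_j\le1$. Let $c_j=\mathbb E[(y-\frac12)\chi_j]$. Conditioning on the other signs and using the mean value theorem gives
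$$\gamma\theta_j\le c_j\le\theta_j/4.$$
Fix $\alpha=2^{-L}$, and let $\mathcal J$ be the set of indices of level at most $L$. Each user computes empirical versions $\hat c_j$, for $j\in\mathcal J$, from their own $m$ samples.

We use the standard private majority rule. Each user submits a value. We add $\mathrm{Lap}(1)$ noise to the largest multiplicity, and release the most frequent value if the result exceeds $5/8$ of the number of users. With at least $C\log(1/\delta)$ users, this rule is $(1,\delta)$-DP. If $3/4$ of the users agree, it releases their value with probability at least $0.99$.

**Part (a).** Let $f^*\in\mathcal F_0$ and $m\ge C\alpha^{-p-2}$. By Hoeffding's inequality and a union bound, a user has $\max_{j\in\mathcal J}|\hat c_j-c_j|\le\gamma\alpha/3$ with probability at least $0.99$. By thresholding at $\gamma\alpha/2$, such a user recovers $f^*$ if its level is at most $L$, and obtains $0$ otherwise. By Markov's inequality, at least $3/4$ of the users succeed with probability at least $0.96$. Private majority therefore has accuracy $\alpha$.

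**Part (b).** Let $f^*\in\mathcal F_1$ and $m\ge C\alpha^{-\max\{6,p+2\}}$. Half of the users select a small set of indices, and the other half estimate $f^*$ on that set. Lyu and Talwar (2024) use sparsity to a similar effect in query release.

*Heavy indices.* Call $j$ heavy if $\theta_j\ge\alpha^2/a_j$. Heavy indices lie in $\mathcal J$, and the remaining indices satisfy $\sum\theta_j^2\le\alpha^2$. Put
$$t_j=\frac{\gamma\alpha^2}{8a_j},\qquad S=\{j\in\mathcal J:c_j\ge t_j\}.$$
Every heavy index has $c_j\ge8t_j$. Every $j\in S$ has $\theta_j/a_j\ge\gamma\alpha^2/(2a_j^2)$, so
$$|S|\le\sum_{j\in S}a_j^{-2}\le C\alpha^{-2}.\tag{17}$$

*Users nearly agree.* Let $b_j=C_1a_j^{-p}$, with $C_1$ large enough that $\sum_j2e^{-b_j/2}\le10^{-3}$. For $j\in\mathcal J$, define
$$v_j=\sqrt{b_j}\,(c_j/t_j-2)_+,$$
and define $\hat v_j$ from $\hat c_j$ in the same way.

Our choice of $m$ gives $mt_j^2\ge b_j$ on $\mathcal J$. By Hoeffding's inequality, $\hat v$ vanishes outside $S$ with probability at least $1-10^{-3}$. The vector $v$ also vanishes there. By (17),
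$$\mathbb E\sum_{j\in S}(\hat v_j-v_j)^2\le\sum_{j\in S}\frac{b_j}{mt_j^2}\le\frac{C\alpha^{-6}}m\max_{j\in\mathcal J}a_j^{4-p}\le10^{-6}.$$
The expected total variation distance between $\mathcal N(\hat v,I)$ and $\mathcal N(v,I)$ is therefore at most $2\cdot10^{-3}$.

*Private selection.* As in Ghazi et al. (2021), the users now apply correlated sampling. One shared source of randomness can generate a sample from every density on a Euclidean space, so that any two samples disagree with probability at most twice the total variation distance of their laws (Angel and Spinka, 2019). Each user submits a sample from their own $\mathcal N(\hat v,I)$. It equals the corresponding sample $V\sim\mathcal N(v,I)$ with probability at least $0.996$. Private majority thus releases $V$ with probability at least $0.97$.

With probability at least $1-10^{-3}$, we have $|V_j-v_j|\le\sqrt{b_j}$ for all $j\in\mathcal J$. The set $\hat S=\{j:V_j>3\sqrt{b_j}\}$ then contains every heavy index and is contained in $S$.

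*Estimation.* The second half of the users runs Algorithm 1 on the members of $\mathcal F_1$ supported on $\hat S$. This class contains a function within $\alpha$ of $f^*$. By (17), its local entropy is at most $C\alpha^{-2}$. Since $\log(1/\delta)\le Cn$ and $m\ge C\alpha^{-6}$, condition (1) holds, and Theorem 4 gives error $O(\alpha)$. The overall success probability exceeds $2/3$ for large $m$. The two stages use disjoint sets of users, so the combined algorithm is $(1,\delta)$ user-level DP. ∎
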